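# Global Convergence of Continuous Iterative Closest Point

Claude

*Autonomous unpublished manuscript*

## Noise-free random samples of strictly convex surfaces, and the case of the sphere

**Abstract** Iterative Closest Point (ICP) is regarded as a local method. We show that its continuous version, which updates the pose from one random pair at a time, can be a global one. We register n uniform random points of a smooth strictly convex surface with an exact rigid copy. The learning step is small and fixed, and each rotation increment is composed with the current estimate. With high probability over the sample, continuous ICP converges almost surely to the true transformation from every initial estimate. On the sphere we also determine its cost: order $n^{3/2}$ pairings suffice from any bounded initial error, and are necessary when only the rotation is off, by a fixed angle. On the same data, standard ICP started with roughly aligned centres and a rotation error of at least $n^{-1/5}$ never turns by more than $n^{-1/2+o(1)}$.

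**Keywords** Iterative Closest Point · Image registration · Stochastic gradient descent · Global convergence

## 1 Introduction

ICP aligns two point sets by alternating between pairing closest points and fitting a rigid body transformation to the pairs. It converges to a local solution [3], and its local rate [12] and number of iterations [1] have been analysed. Global guarantees are obtained by adding an outer search, such as branch and bound [14] or an enumeration of small subsets [8].

Hersch, Billard and Bergmann [6] introduced *continuous ICP*, which pairs a single random point and takes one gradient step on its residual. In their experiments it succeeded somewhat more often than standard ICP, including from poor initial estimates. Their convergence statement concerns known correspondences and does not cover this algorithm. A mini-batch version was later found to be about as sensitive to initialization as standard ICP [10].

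We ask whether continuous ICP can be trapped at all. At a false minimum the residuals cancel on average, but they do not vanish, so the estimate keeps moving. Its available moves are few and short, however, and might only shake it inside the same basin.

Noise has been injected into ICP to escape local minima [11], and hitting times are known for gradient descent with added Gaussian noise [15]. An advantage of stochastic over full gradients in glassy landscapes has been derived by dynamical mean-field theory [9]. The closest rigorous result that we know is due to Wojtowytsch [13]. He proves global convergence at a constant learning step when the noise vanishes at the global minimum and is spread widely enough to jump into its neighbourhood. We borrow his division of the argument into reaching that neighbourhood and being captured there. His noise assumption fails for continuous ICP, which has only n possible moves at each pose, all determined by the data. To our knowledge, no global guarantee was known for a rigid ICP iteration without added noise or an outer search.

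In Section 2 we show that continuous ICP has no traps on noise-free random samples of strictly convex surfaces. In Section 3 we find its registration time on the sphere, and in Section 4 we show that standard ICP freezes on the same data. The proofs are in the appendices.

## 2 Continuous Iterative Closest Point

### 2.1 Parametrization

A rigid body transformation $T=(R,t)$ acts by $Tx=Rx+t$. We write $\exp(w)$ for the rotation of angle $|w|$ about the vector $w$, and $\theta(R)\in[0,\pi]$ for the angle of $R$. The Rodrigues vector of $R$ used in [6] has length $\sin(\theta(R)/2)$. Poses are compared by

$$d(T,T')^2=\theta(R'R^{-1})^2+|t'-t|^2 .$$

### 2.2 Estimation

Let $x_1,\dots,x_n$ be independent and uniform on a surface $S$. The target is the unlabelled set $\{T^*x_i\}$, where $T^*=(R^*,t^*)$ is unknown. Let $y(p)$ be the target point closest to $p$, with ties broken by a fixed rule. For an estimate $T$, put

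$$u_i=Rx_i,\qquad r_i=y(Tx_i)-Tx_i .$$

Continuous ICP with learning step $\eta$ repeats the following two operations indefinitely.

1. Draw $i$ uniformly, independently of the past.
2. Replace $T$ by $T'=(R',t')$, where

$$R'=\exp(\eta\,u_i\times r_i)\,R,\qquad t'=t+\eta\,r_i. \tag{1}$$

Up to third order in the increment, this is the gradient step of [6] with $\eta_t=\eta$ and $\eta_b=\eta/4$, when the Rodrigues vector is measured from the current estimate. In [6] it is measured from a fixed frame. We analyse only the form (1), which does not depend on the target's frame.

### 2.3 Convergence

"With high probability" refers to the sample, as $n\to\infty$. Once the sample is fixed, probabilities and expectations refer to the indices drawn by the algorithm.

**Proposition 1** *Let $S$ be the $C^1$ boundary of a strictly convex body containing the origin in its interior. There is $\eta_0(S)>0$ such that for every fixed $\eta\in(0,\eta_0]$ there is $c>0$ with the following property. With high probability, for every initial estimate $T_0$,*

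$$\limsup_{k\to\infty}\frac1k\log d(T_k,T^*)\le -c\qquad\text{almost surely.}$$

The proof is in Appendix A. It uses the points near the intersection of the two surfaces. Their residuals come from the sampling alone, and they point in enough directions to steer all six degrees of freedom. The surface may have symmetries, since the sample breaks them. The argument gives no useful bound on the waiting time before the exponential phase.

## 3 Registration time on the sphere

### 3.1 Description

ICP is known to have difficulty with surfaces that slide along themselves [5]. The unit sphere is an extreme case, because its shape carries no information about the rotation. Let $S$ be this sphere, centred at the origin, and let

$$\tau=\min\{k: d(T_k,T^*)\le n^{-3}\}.$$

With high probability the sample points are more than $n^{-2}$ apart, so at time $\tau$ every point is paired with its true image.

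### 3.2 Results

**Proposition 2** *Let $S$ be the unit sphere and fix a sufficiently small $\eta>0$. There is $C=C(\eta)$ such that the following hold with high probability.*

*(a) For every initial estimate,*

$$\mathbb E\,\tau\le C\big(n^{3/2}+\log(1+|t_0-t^*|)\big).$$

*(b) For every initial estimate with $t_0=t^*$ and rotation error $\theta_0>0$, and every $k$,*

$$\mathbb P(\tau\le k)\le C\Big(\frac1{\theta_0\sqrt n}+\frac{k}{n^{3/2}}\Big).$$

The proof is in Appendix C and uses the sampling estimates of Appendix B.

### 3.3 Discussion

The two bounds match without logarithmic factors. In pairings, the cost is that of order $\sqrt n$ iterations of standard ICP.

The exponent has an intuitive explanation. The translation settles quickly, and the rotation then performs a random walk with steps of order $n^{-1/2}$, the spacing of the sample. The walk is captured when it finds one particular cell of that size among the $n^{3/2}$ cells of the rotation group. The main difficulty is that the sample is reused. This produces a frozen random drift of the same order as the diffusion, which has to be shown to average out.

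## 4 Standard Iterative Closest Point

### 4.1 Description

Standard ICP [3] uses all the points. It chooses $T_{k+1}$ to minimize $\sum_i|y(T_kx_i)-Tx_i|^2$ over $T$, and it never increases the energy

$$\mathcal E(T)=\frac1{2n}\sum_i|r_i|^2 .$$

### 4.2 Results

**Proposition 3** *Let $S$ be the unit sphere and fix $\beta>0$. With high probability, for every initial estimate with $|t_0-t^*|\le1/10$ and rotation error at least $n^{-1/5}$, standard ICP satisfies*

$$\sup_k\ \theta(R_kR_0^{-1})\le n^{-1/2+\beta}.$$

The proof is in Appendix D.

### 4.3 Discussion

The statement holds simultaneously for all these initial estimates, so no choice among them succeeds, even one made after seeing the data. Showing that local minima are numerous would not suffice, since a descending path in three dimensions could pass between them. We show instead that a long path would contain a stretch where the energy is almost flat, and that no such stretch exists. The exponent $1/5$ has not been optimized.

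## 5 Conclusion

On dense noise-free random samples of smooth strictly convex surfaces, the single-pair update makes ICP globally convergent. On the sphere it registers the data in order $n^{3/2}$ pairings, from initial estimates where standard ICP hardly turns. These are statements about the dynamics of ICP, and exact congruence can be tested faster by dedicated algorithms [2]. Measurement noise, partial overlap and the waiting time on other surfaces are not treated here.

## A Proof of Global Convergence

Both algorithms commute with rigid motions of the target. We therefore take $T^*$ to be the identity and write $d=d(T)=d(T,T^*)$. Throughout, $\ell=n^{-1/2}$ and $n$ is large. Constants $c,C>0$ do not depend on $n$ or on the pose.

We sometimes replace the sample by a Poisson process with $n$ points on average. It has exactly $n$ points with probability at least $c/\sqrt n$, so returning to the original model multiplies failure probabilities by at most $C\sqrt n$.

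Write $R=\exp(w)$ with $|w|=\theta(R)$. The map $\exp$ is 1-Lipschitz, so $\theta(\exp(w')\exp(w))\le|w+w'|$. Hence a step with index $i$ satisfies

$$d(T')^2\le d^2+2\eta\,(w\times u_i+t)\cdot r_i+C\eta^2|r_i|^2, \tag{2}$$

where $C$ depends only on $S$.

### A.1 Capture

**Lemma 1** *Let $\eta\le\eta_0(S)$ and $M\ge1$. There are $c,C>0$ such that, with high probability, every start with $d(T_0)\le M\ell$ gives $\mathbb P(d(T_k)\le C\ell e^{-ck}\text{ for all }k)\ge c$.*

*Proof* Put $v_i=w\times u_i+t=Tx_i-x_i+O(d^2)$. We have $|r_i|\le|Tx_i-x_i|\le C_0d$. Call $x_i$ *$a$-isolated* if no other sample point is within $a\ell$ of it. When $d\le a\ell/(2C_0)$, such a point is paired with itself, and $r_i=-v_i+O(d^2)$.

For fixed $a$, with high probability the fraction of points that are not $a$-isolated is at most $Ca^2$, and any fixed open patch of $S$ contains a positive proportion of $a$-isolated points. Both facts hold in expectation. They hold with high probability by the bounded differences inequality, because moving one point changes the counts by $O(1)$. The law of large numbers also gives $n^{-1}\sum|v_i|^2\ge c_1d^2$ for $d\le M\ell$.

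Choose $a$ and $\eta_0$ small, depending on $S$, and let $h=a\ell/(2C_0)$. For $d\le h$, averaging (2) gives

$$\mathbb E\,d(T')^2\le(1-2c_1\eta+C\eta a^2+C\eta^2+o(1))\,d^2\le(1-c_1\eta)\,d^2.$$

Thus $(1-c_1\eta)^{-k}d(T_k)^2$, stopped when $d>h$, is a supermartingale. If $d(T_0)\le h/2$, it stays below $h^2$ forever with probability at least $3/4$.

Now let $d\le M\ell$. Fix three small patches around non-collinear points of $S$. On one of them $|v_i|\ge cd$ throughout. By (2), drawing a $2C_0M$-isolated point of that patch multiplies $d^2$ by at most $1-c$. Such a draw has probability at least $c$, and a bounded number of them leads to $d\le h/2$. □

### A.2 Steering

Let $K$ be the body bounded by $S$, with $B(0,\kappa)\subset K\subset B(0,D)$. Let $\mathcal K$ be the compact set of poses with $\operatorname{dist}(t,K)\le\kappa/2$.

**Lemma 2** *There is $c_2>0$ such that, for $T\in\mathcal K$, the radii of any family of balls covering $S\cap TS$ sum to at least $c_2$.*

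*Proof* This is clear if $TK=K$. Otherwise, we claim that $S$ contains two discs of radius $c$, one interior to $TK$ and one outside $TK$. If the claim fails, take a sequence $T_j\to T$ with $T_jK\ne K$ for which it fails with radius $1/j$.

Suppose that $TK\ne K$. The interiors of the two bodies meet, and neither contains the other because their volumes are equal. So $S$ has a point interior to $TK$ and a point outside it. Small discs around these points work for all large $j$, a contradiction.

Suppose that $TK=K$. Then $T_jK$ is obtained from $K$ by following a rigid velocity field $v_j$ for a time $\varepsilon_j\downarrow0$. We may take $v_j$ of unit norm in a fixed complement of the Lie algebra of the symmetry group of $K$, and assume $v_j\to v$. The normal component of $v$ on $S$ is not identically zero, and its integral vanishes because $\operatorname{div}v=0$. It is therefore positive on one closed disc and negative on another. These discs work for all large $j$, which proves the claim.

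Map $S$ to the unit sphere by radial projection, followed by a Möbius map sending the centres of the discs to the poles. The distortion is uniformly bounded. The image of $S\cap TS$ meets every meridian and stays away from the poles. Longitude therefore maps $S\cap TS$ onto a circle with bounded Lipschitz constant, and the lemma follows. □

**Lemma 3** *There is $c_3(S)>0$ such that the following holds with high probability. For every $T\in\mathcal K$ with $d\ge\ell$ and every unit vector $(a,a')\in\mathbb R^6$, some index $i$ satisfies*

$$|r_i|\le\ell,\qquad (a\times u_i+a')\cdot r_i\ge c_3\ell .$$

*Proof* Fix $T,a,a'$ and let $v(z)=a\times(z-t)+a'$. This field satisfies $(v(z)-v(z'))\cdot(z-z')=0$. Suppose that $v(z_j)=\lambda_j\nu_j$ at three distinct points of $S$, where $\nu_j$ are the outer normals. Then for $j\ne k$,

$$\lambda_j\,\nu_j\cdot(z_j-z_k)+\lambda_k\,\nu_k\cdot(z_k-z_j)=0 .$$

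Both scalar products are positive by strict convexity. Any two of the $\lambda_j$ thus have opposite signs or both vanish, so all three vanish. The points are not collinear, so $v=0$, a contradiction.

By compactness, the set where the tangential part of $v$ has norm at most some $c$ contains no three points at mutual distance at least $c_2/8$. It lies in two balls of that radius. The same is true of $\{z\in S:|Tz-z|\le cd\}$, because such triples are uniformly non-collinear.

Remove these four balls from $S\cap TS$. By Lemma 2, any cover of the remainder has total radius at least $c_2/2$. We can therefore choose greedily at least $c/\ell$ points $z_j$ in it, so that all the points $z_j$ and $T^{-1}z_j$ are mutually $8h$ apart. Here $h=c'\ell\le\ell/2$.

Let $e_j$ be the direction of the tangential part of $v(z_j)$, and let $\delta$ be a small constant. Consider the event that

- some sample point $x_i$ lies within $\delta h$ of $T^{-1}z_j$, and
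- $B(z_j,3h)$ contains exactly one sample point, which is within $\delta h$ of $z_j+he_j$.

On this event $r_i=he_j+O(\delta h)$, which gives the conclusion. The conclusion persists if $T,a,a'$ are changed by $1/n$.

In the Poisson model these events are independent. Each has probability at least $c$, because $z_j+he_j$ is within $o(h)$ of $S$. They all fail with probability at most $e^{-c\sqrt n}$. A union bound over a $1/n$-net finishes the proof. □

### A.3 Proof of Proposition 1

The update gives

$$|t'|\le(1-\eta)|t|+2\eta D. \tag{3}$$

So $|t|\le3D$ from some time on. We show that from each such pose, a sequence of $O(n)$ indices leads to $d\le\ell$.

Let $h=\operatorname{dist}(t,K)$. The gradient of $h^2$ is 2-Lipschitz and equals $2h\nu$, where $\nu$ is the outer normal at the point of $K$ nearest to $t$. With high probability the origin is in the convex hull of the sample, so some $i$ has $\nu\cdot u_i\ge0$. For this index, $\nu\cdot r_i\le-h$ and $|r_i|\le h+3D$. If $\eta_0$ is small, the step multiplies $h^2$ by at most $1-\eta$ as long as $h\ge\kappa/4$. We can thus reach $h\le\kappa/4$.

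Next let $\Phi=d^2+Ah^2$, with $A=A(S)$ so large that $h\le\kappa/4$ implies $\Phi<A\kappa^2/4$. This last inequality implies $T\in\mathcal K$. By (2),

$$\Phi(T')\le\Phi(T)+2\eta\,(w\times u_i+t+Ah\nu)\cdot r_i+C\eta^2|r_i|^2 .$$

Since $t\cdot h\nu\ge0$, the vector $(w,t+Ah\nu)$ has norm at least $d$. While $d\ge\ell$, apply Lemma 3 to the opposite direction. The resulting step lowers $\Phi$ by at least $(2c_3\eta-C\eta^2)\ell^2\ge c_3\eta\ell^2$. So $d\le\ell$ is reached in $O(n)$ steps.

By Lemma 1, the probability of exponential convergence is now at least $cn^{-Cn}$ from every pose with $|t|\le3D$. Its conditional probability given the first $k$ steps therefore does not tend to zero. By Lévy's zero–one law, it occurs almost surely. □

## B Sampling Estimates on the Sphere

From now on $S$ is the unit sphere and $L=\log n$. The notation $\tilde O$ hides a fixed power of $L$. An event is *overwhelming* if its failure probability is smaller than every power of $1/n$. The *slab* is the set of poses with $|t|\le2\ell L^4$.

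Let $p_i=Tx_i$ and $\hat p_i=p_i/|p_i|$, with $\hat p_i=y(0)$ if $p_i=0$. The points $p_i$ and $\hat p_i$ have the same closest sample point. Put

$$\xi_i=y(p_i)-\hat p_i,\qquad \omega_i=u_i\times r_i,\qquad g=\frac1n\sum\omega_i,\qquad \bar r=\frac1n\sum r_i .$$

For small $t$,

$$r_i=\xi_i-(u_i\cdot t)u_i+O(|t|^2),\qquad \omega_i=u_i\times\xi_i+O(|t|^2). \tag{4}$$

Derivatives in $R$ are taken along $w\mapsto\exp(w)R$. The energy is locally Lipschitz, with gradient $-(g,\bar r)$ almost everywhere. Define

$$s=\sin\frac{\theta(R)}2,\qquad\rho=\sqrt{s^2+\ell^2},\qquad q=\frac{\ell^2+|t|^2}{\rho^2}.$$

An *ideal pair* $(u,\zeta)$ consists of a uniform $u\in S$ and, given $u$, a centred Gaussian $\zeta$ with covariance $2(I-uu^T)$.

The mean of $|u+t|$ is $1+|t|^2/3$ for $|t|\le1$ and $|t|+1/(3|t|)$ otherwise. Differentiating gives, for $p=u+t$,

$$\mathbb E\,\hat p=(1-\lambda)t,\qquad \tfrac13\le\lambda\le1,\qquad\lambda=\tfrac13\text{ if }|t|\le1. \tag{5}$$

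**Lemma 4** *The following hold with overwhelming probability, uniformly over $|t|\le3$ in (a) and over the slab in (b)–(e).*

*(a) Every point of $S$ is within $\ell L$ of the sample. The averages of $u_i$, $u_iu_i^T$, $\hat p_i$ and $\hat p_iu_i^T$ are within $O(\ell L)$ of their expectations.*

*(b) $n^{-1}\sum|\xi_i|^{10}\le C\ell^{10}$ and $n^{-1}\sum\omega_i\omega_i^T=\frac43\ell^2I+O(\ell^2q)+\tilde O(\ell^3)$.*

*(c) For a deterministic function $e(t)$,*

$$\mathcal E=e(t)+O(\ell^2q)+\tilde O(\ell^3),\qquad |g|+|\bar r+t/3|\le C\ell q+\tilde O(\ell^2).$$

*(d) For any two poses, $|g(T)-g(T')|\le\tilde O\big(\ell^{3/2}d(T,T')^{1/2}+\ell^3\big)+C\ell\,(q(T)+q(T'))$.*

*(e) If $q\le\ell$ and $i$ is uniform, then $(u_i,\xi_i/\ell)$ can be coupled with an ideal pair at mean distance $\tilde O(\ell^{1/8})$.*

*Proof* The covering statement in (a) is a union bound over small caps. The rest of (a) follows from Hoeffding's inequality on a net of polynomial size. To pass from the net to all poses, note that $\hat p_i$ is $O(1/\ell)$-Lipschitz in the pose, except for the $\tilde O(1)$ indices with $|p_i|\le\ell$.

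For the other parts we use the Poisson model. We set $\xi_i=0$ and $r_i=\hat p_i-p_i$ when no sample point is within $\ell L$ of $\hat p_i$. This changes nothing on the event (a), and changes expectations negligibly.

*Means.* By Mecke's formula, the mean of one of our averages is found by adding an independent uniform point $x$ to the process and evaluating its term. Let $\xi^\circ$ be the displacement from $\hat p$ to the nearest point other than $x$. Its law is invariant under rotations and reflections fixing $\hat p$. Its length is independent of $x$, with $\mathbb P(|\xi^\circ|>z)=e^{-nz^2/4}$ for $z<2$.

We have $|\xi|\le|\xi^\circ|$, and $\xi=\xi^\circ$ unless $|\hat p-x|\le|\xi^\circ|$. If $\psi$ is the angle between $x$ and the axis of $R$, then $|\hat p-x|\ge2s\sin\psi-2|t|$. Consequently

$$\mathbb P(|\hat p-x|\le z)\le C(1+z/\ell)^2q .$$

Replacing $\xi$ by $\xi^\circ$ thus changes the mean of a quantity bounded by $|\xi|^j$ by $O(\ell^jq)$. For the energy, use $|r|^2=(1-|p|)^2+|p||\xi|^2$.

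After the replacement, the means do not depend on $R$. The mean of $\omega$ is exactly zero, by invariance under rotations and reflections fixing $t$. Also, $(u,\xi^\circ/\ell)$ can be coupled with an ideal pair with error $\tilde O(\ell)$ in every fixed moment. With (4), this gives the main terms in (b) and (c).

*Fluctuations.* Fix a pose. Let $F_i$ depend on $x_i$ and on the sample within $C\ell L$ of $\hat p_i$, with $|F_i|\le F_{\max}$. Then, with overwhelming probability,

$$\Big|\sum F_i-\mathbb E\sum F_i\Big|\le\tilde O\Big(\big(\mathbb E\sum F_i^2\big)^{1/2}+F_{\max}\Big). \tag{6}$$

To see this, divide $S$ into cells $Q$ of diameter $O(\ell L)$ and area of order $\ell^2L^2$. Discard the contribution of a cell if it holds more than $L^3$ points, which overwhelmingly never happens. Each contribution is then at most $L^3F_{\max}$, with second moment at most $L^3\,\mathbb E\sum_{x_i\in Q}F_i^2$. It depends only on the sample within $\tilde O(\ell)$ of $Q\cup RQ$. The cells can therefore be split into $\tilde O(1)$ classes with independent contributions, as in [7]. Bernstein's inequality in each class gives (6), and hence (b) and (c) at a fixed pose.

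For (d), let $h=d(T,T')$. If $h>\ell$, use (c). Otherwise the partner of $x_i$ can change only if the two smallest distances from $\hat p_i$ to the sample differ by at most $Ch$. This *near tie* requires a point in an annulus of area $\tilde O(\ell h)$, and has probability $\tilde O(h/\ell)$. The vector $\omega_i$ changes by $\tilde O(\ell)$ at a near tie and by $O(h)$ otherwise. Its mean square change is $\tilde O(\ell h)$, and (6) gives (d).

For (e), use the tensor-product tent functions of a grid of mesh $h=\ell^{1/8}$ on $[-L,L]^6$. There are $\tilde O(h^{-6})$ of them. For each, the empirical and ideal means differ by $\tilde O(\ell/h)$. Any 1-Lipschitz function vanishing at the origin is, on this cube, within $O(h)$ of a combination of tents with coefficients $O(L)$. The ideal law has a negligible tail outside the cube. By Kantorovich duality, the optimal coupling has mean distance $\tilde O(h+\ell h^{-7})=\tilde O(\ell^{1/8})$.

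*Uniformity.* Take a union bound over the poses, and pairs of poses, of an $n^{-3}$-net. By (6), each net pose has only $\tilde O(1)$ near ties at scale $n^{-3}$. Passing to an arbitrary nearby pose changes $\tilde O(1)$ partners, which is absorbed by the stated errors. □

## C Proof of the Registration Time

Fix a sample satisfying Lemma 4 and let $\eta\le\min(\eta_0,1/10)$.

### C.1 The translation

**Lemma 5** *Let $J=\lceil L^2\rceil$.*

*(i) If $|t_0|\le\sqrt\ell/2$, then with overwhelming probability $|t_k|\le|t_0|\mathbf 1_{k<J}+C\ell L^3$ for all $k\le n^3$.*

*(ii) If $|t_0|\le3$, then $|t_{3J}|\le C\ell$ with probability at least $1/2$.*

*Proof* Let $B=I-\eta u_iu_i^T$. Then $\|B\|\le1$, and Lemma 4(a) gives $\mathbb E|Bz|^2\le(1-\eta/4)|z|^2$ conditionally on the past. By Markov's inequality, overwhelmingly every product of $J$ consecutive such matrices up to time $n^3$ has norm at most $1/n$. While $|t|\le\sqrt\ell$, (4) gives $t'=Bt+O(\ell L)$. Part (i) follows by induction on $k$.

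For $|t|\le3$, Lemma 4(a) and (5) give $\bar r=-\lambda t+O(\ell L)$ and $|r_i|\le|t|+\ell L$. Hence $\mathbb E|t'|^2\le(1-\eta/3)|t|^2+C\ell^2L^2$. With probability $1-o(1)$ we thus have $|t_J|\le\sqrt\ell/2$, and by (i) the pose is in the slab from time $2J$ to time $3J$. In the slab,

$$|t'|^2\le(1+\eta/8)|Bt|^2+C(|\xi_i|^2+\ell^2), \tag{7}$$

so $\mathbb E|t'|^2\le(1-\eta/8)|t|^2+C\ell^2$. Iterating this and applying Markov's inequality proves (ii). □

### C.2 Averaging the drift

Put $\gamma=1/200$ and $m=\lceil\ell^{-1/16}\rceil$.

**Lemma 6** *If $\rho(T_0)\ge\ell^{2\gamma}$ and $|t_0|\le\ell L^4$, then $\big|\sum_{k<m}\mathbb E\,g(T_k)\big|=\tilde O(m\ell^{2+1/32})$.*

*Proof* Overwhelmingly, the first $m$ poses lie in the slab and have $\rho\ge\ell^{2\gamma}/2$. Thus $q\le\ell$ and $g=\tilde O(\ell^2)$. Exceptional events contribute negligibly to the expectations below.

Using Lemma 4(e) conditionally at each step, couple the pair drawn at time $j$ with an ideal pair $(\tilde u_j,\zeta_j)$. The ideal pairs are independent, since their conditional law is always the same. Fix $k$ with $L^2\le k<m$ and put

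$$w=\eta\ell\sum_{j<k}\tilde u_j\times\zeta_j,\qquad\tilde R=\exp(w)R_0 .$$

Composing $k$ rotations of size $\tilde O(\ell)$ adds their vectors up to $\tilde O(k^2\ell^2)$. By (4), $\mathbb E\,\theta(\tilde RR_k^{-1})=\tilde O(k\ell^{9/8})$.

Start from $\tilde t_{\lfloor k/2\rfloor}=0$ and define $\tilde t_{j+1}=(I-\eta\tilde u_j\tilde u_j^T)\tilde t_j+\eta\ell\zeta_j$. By (4),

$$\mathbb E|t_{j+1}-\tilde t_{j+1}|\le(1-c)\,\mathbb E|t_j-\tilde t_j|+\tilde O(\ell^{9/8}).$$

Let $\tilde t$ be the projection of $\tilde t_k$ on the ball of radius $2\ell L^4$, and let $\tilde T=(\tilde R,\tilde t)$. Then $\mathbb E\,d(T_k,\tilde T)=\tilde O(k\ell^{9/8})$. Lemma 4(d) and Jensen's inequality give

$$\mathbb E|g(T_k)-g(\tilde T)|=\tilde O(\ell^{2+1/16}\sqrt k). \tag{8}$$

Now condition on all the $\tilde u_j$ and on the $\zeta_j$ with $j\ge\lfloor k/2\rfloor$. This fixes $\tilde t$. The vector $w$ is Gaussian, with mean $\mu$ and covariance $\Sigma$. Overwhelmingly, $\mu=\tilde O(k\ell)$ and $ck\ell^2I\le\Sigma\le Ck\ell^2I$.

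Let $\varphi(w)=\mathcal E(\exp(w)R_0,\tilde t)-e(\tilde t)$. This function is bounded and Lipschitz. For $|w|\le\sqrt\ell$ it is $\tilde O(\ell^3)$ by Lemma 4(c), and its gradient is $-(I+O(|w|))g$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E\,\nabla\varphi(w)=\mathbb E\big[\varphi(w)\,\Sigma^{-1}(w-\mu)\big]=\tilde O(\ell^2/\sqrt k).$$

Hence $\mathbb E\,g(\tilde T)=\tilde O(\ell^2/\sqrt k)$. Add (8) and sum over $k$, bounding each term with $k<L^2$ by $\tilde O(\ell^2)$. □

### C.3 Proof of Proposition 2

Our Lyapunov functions are perturbations of $1/s$, the inverse length of the Rodrigues vector. Since $s^2=(3-\operatorname{tr}R)/4$, we have $\Delta s^2=\frac32-2s^2$ and $|\nabla s^2|^2=s^2(1-s^2)$. Therefore

$$\Delta\rho^{-a}=\frac a4\big[(a-1)\rho^{-a-2}+(2-a)\rho^{-a}\big]+O(\ell^2\rho^{-a-4}).$$

Define

$$V_+=\frac1\rho+\frac{\ell^\gamma}{\rho^{1+\gamma}},\qquad V_-=1+\frac1\rho-\frac\rho2-\frac{\ell^\gamma}{2\rho^{1+\gamma}},\qquad\Lambda=\frac{\ell^\gamma}{\rho^{3+\gamma}}.$$

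Then $0\le V_+\le2/\ell$ and $V_-\ge1/(2\rho)$. If $M$ is a large constant and $\rho\ge M\ell$,

$$\Delta V_+\ge\tfrac15+c\Lambda,\qquad\Delta V_-\le1-c\Lambda. \tag{9}$$

For $V=V_\pm$, derivatives of order $j\le3$ are $O(\rho^{-1-j})$. Along a step, $\rho$ changes by at most $|\omega_i|$ and remains at least $\ell$. It therefore decreases by a factor of at most $1+|\omega_i|/\ell$. Taylor's formula and Lemma 4(b) give, in the slab,

$$\mathbb EV(R')-V(R)=\tfrac23\eta^2\ell^2\Delta V+\eta\,\nabla V\cdot g+O(\ell q\rho^{-2})+\tilde O(\ell^3\rho^{-3}). \tag{10}$$

The third-order remainder is $O(\ell^3\rho^{-4})$ and is included in $O(\ell q\rho^{-2})$.

To absorb the dependence of $q$ on $t$, let

$$W=A\ell|t|^2\rho^{-4},\qquad U_+=V_+-W,\qquad U_-=V_-+W .$$

The same bounds on $\rho$ give $(\rho/\rho')^4\le1+C(\ell/\rho)(1+|\xi_i|/\ell)^8$. With (7) and Lemma 4(b), for $\rho\ge M\ell$ and $M$ large,

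$$\mathbb EW(T')-W(T)\le-\tfrac\eta{16}A\ell|t|^2\rho^{-4}+CA\ell^3\rho^{-4}. \tag{11}$$

We inspect the chain at a sequence of times starting at $0$. From an inspected pose we wait $j=1$ step if $\rho<\ell^{2\gamma}$, and $j=m$ steps otherwise. We claim that $A$ and $M$ can be chosen so that every start with $\rho>M\ell$ and $|t|\le\ell L^4$ satisfies

$$\mathbb EU_+(T_j)-U_+(T_0)\ge c\ell^2j,\qquad\mathbb EU_-(T_j)-U_-(T_0)\le C\ell^2j. \tag{12}$$

Suppose first that $j=1$. By Lemma 4(c), the last three terms of (10) are bounded in absolute value by

$$C\ell|t|^2\rho^{-4}+C\ell^3\rho^{-4}+\tilde O(\ell^2\rho^{-2}).$$

Choose $A$ so that (11) absorbs the first of these. The remaining errors, divided by $\ell^2\Lambda$, are at most $CAM^{\gamma-1}+\tilde O(\ell^\gamma)$. For $M$ large, (9) gives (12).

Suppose next that $j=m$, and sum (10) over the block. Overwhelmingly, $W$ and the last two terms of (10) are $\tilde O(\ell^{3-8\gamma})=o(\ell^2)$ throughout. Moreover $|\nabla V(R_0)|\le C\ell^{-4\gamma}$ and $\nabla V(R_k)-\nabla V(R_0)=\tilde O(m\ell^{1-6\gamma})$. By Lemma 6, the terms $\nabla V\cdot g$ contribute $\tilde O(m\ell^{2+1/32-4\gamma})=o(m\ell^2)$. Again (9) gives (12).

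Let $\sigma$ be the first inspection time at which $\rho\le M\ell$ or $|t|>\ell L^4$.

*Upper bound.* Suppose that $|t_0|\le C\ell$. Optional stopping for $U_+$ and Fatou's lemma give

$$c\ell^2\,\mathbb E\sigma+\mathbb EW(T_\sigma)\le2/\ell+W(T_0)\le C/\ell .$$

By Markov's inequality and Lemma 5(i), with probability at least $1/2$ we have $\sigma\le Cn^{3/2}$, $\rho(T_\sigma)\le M\ell$ and $W(T_\sigma)\le C/\ell$. The last two bounds imply $d(T_\sigma)\le M'\ell$ for a constant $M'$. With high probability the sample also satisfies Lemma 1 for $M'$. Then $\tau\le\sigma+CL$ with conditional probability at least $c$.

With Lemma 5(ii), this gives $\mathbb P(\tau\le Cn^{3/2})\ge c$ from every pose with $|t|\le3$. By (3), this set is invariant and is reached in $C\log(1+|t_0|)$ steps. The Markov property proves (a).

*Lower bound.* Let $t_0=0$. We may assume $k\le n^2$ and $\rho(T_0)>M\ell$, since otherwise (b) is trivial. Stop $U_-$ at $\sigma$ or at the first inspection time after $k$, whichever comes first. Since $U_-\ge1/(2\rho)$, (12) gives

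$$\frac1{2M\ell}\,\mathbb P\big(\sigma\le k,\ \rho(T_\sigma)\le M\ell\big)\le\frac C{\theta_0}+C\ell^2(k+m).$$

By Lemma 5(i), overwhelmingly $|t|\le\ell L^4$ throughout, and then no block of $m$ steps can reach $\rho\le M\ell$. So $\tau\le k$ implies the event on the left, apart from a negligible exception. This proves (b). □

## D Proof of the Freezing of Standard ICP

Let $\mathcal U=\{R:\theta(R)\ge n^{-1/5}/2\}$. For poses in the slab with $R\in\mathcal U$, we have $q=\tilde O(\ell n^{-1/10})$. Define

$$F(R)=\frac{\mathcal E(R,0)-e(0)}{\ell^3},\qquad G(R)=\frac{g(R,0)}{\ell^2}.$$

A *unit* of distance between rotations means an angle $\ell$.

### D.1 A small-ball estimate

**Lemma 7** *Fix $N$, and let $P_1,\dots,P_N\in\mathcal U$ be mutually at least $L$ units apart. In the Poisson model, with residuals truncated as in Appendix B, the vector $(F(P_j),G(P_j))_{j\le N}$ falls in any given cube of side $\ell$ with probability $\tilde O(\ell^{4N})$.*

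*Proof* Up to a shift, this vector is $\ell Z$, where

$$Z=\sum_x\Big(\frac{|r_j(x)|^2}{2\ell^2},\ \frac{P_jx\times r_j(x)}{\ell}\Big)_{j\le N}$$

and $r_j(x)$ is the residual of $x$ at the pose $(P_j,0)$. Esseen's inequality [4] states that, for any $\lambda_0>0$, a random vector $Z\in\mathbb R^{4N}$ falls in a unit cube with probability at most

$$C(N,\lambda_0)\int_{|\lambda|\le\lambda_0}|\mathbb Ee^{i\lambda\cdot Z}|\,d\lambda .$$

It is therefore enough to prove, for a small constant $\lambda_0$,

$$|\mathbb Ee^{i\lambda\cdot Z}|\le\exp(-cn|\lambda|^2/L^2)\qquad(|\lambda|\le\lambda_0). \tag{13}$$

Relabel so that the first block $(\alpha,\mu)\in\mathbb R\times\mathbb R^3$ of $\lambda$ is the largest. Call $a\in S$ *admissible* if the points $a,P_1a,\dots,P_Na$ are mutually $10\ell$ apart and $|\mu\times P_1a|\ge|\mu|/2$. The first condition excludes a fraction $O(L^{-2})$ of the sphere, so at least half of it is admissible.

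Let $\Omega_a$ be the union of the caps of radius $5\ell L$ around $a$ and the $P_j^{\pm1}a$. Choose greedily $cn/L^2$ admissible points with disjoint $\Omega_a$. Let $D_a$ be the cap of radius $\delta\ell/10$ around $a$, where $\delta=\delta(N)$ is small.

Condition on the sample outside all the $D_a$. Because of the truncation, no residual depends on two of these caps. So $Z$ is a constant plus $\sum_aZ_a$, where $Z_a$ is the change caused by the points of $D_a$. The $Z_a$ are conditionally independent. The conditional characteristic function $\chi_a$ of $Z_a$ depends only on the sample in $\Omega_a\setminus D_a$. Hence

$$|\mathbb Ee^{i\lambda\cdot Z}|\le\prod_a\mathbb E|\chi_a(\lambda)| .$$

Choose a unit tangent vector $v$ at $P_1a$ with $|\alpha/2+\mu\cdot(P_1a\times v)|\ge(|\alpha|+|\mu|)/2$. Consider the union of the caps of radius $2\ell$ around $a$ and the $P_j^{\pm1}a$, with $D_a$ removed. With probability at least $c$, it contains exactly the following $N+3$ points:

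- three points within $\delta\ell/10$ of the vertices of an equilateral triangle with centre $a$ and circumradius $\delta\ell$;
- one point within $\delta\ell$ of $P_1a+\ell v$;
- one point within $\delta\ell$ of each $P_ja$, $j\ge2$.

On this event, add one point to $D_a$. As a source, it has residual $\ell v+O(\delta\ell)$ at $P_1$ and $O(\delta\ell)$ at the other poses. As a target, it has a Voronoi cell of diameter $O(\delta\ell)$, because of the triangle. It can therefore affect at most $N+3$ sources, whose affected residuals are $O(\delta\ell)$ both before and after. For $\delta$ small, $c|\lambda|\le|\lambda\cdot Z_a|\le C|\lambda|$.

If $D_a$ is empty, then $Z_a=0$. The cap is empty with probability at least $c$, and holds exactly one point with probability at least $c$. So $|\chi_a(\lambda)|\le1-c|\lambda|^2$ on the above event, which proves (13). □

### D.2 Proof of Proposition 3

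We may assume $\beta\le1/20$. We work on the event of Lemma 4, and follow the iterates until they are more than $n^\beta$ units from $R_0$. They remain in $\mathcal U$ during this time.

*The first iterations.* Write $y_i=y(T_kx_i)$ and use bars for averages. The closed-form update is $R_{k+1}=QR_k$ and $t_{k+1}=\bar y-R_{k+1}\bar x$, where the rotation $Q$ maximizes $\operatorname{tr}(Q^TH)$ and

$$H=\frac1n\sum y_i(u_i-\bar u)^T=\mathbb E[\hat pu^T]+O(\ell L).$$

The matrix $\mathbb E[\hat pu^T]$ is symmetric, by invariance under the isometries fixing $t$. For $|t|\le1/10$ its eigenvalues are at least $1/3-1/5$, since $|\hat p-u|\le2|t|$. Thus $Q$ is the orthogonal polar factor of $H$. Its angle $\phi_k$ is at most $C\|H-H^T\|=O(\ell L)$.

By (5), $t_{k+1}=\frac23t_k+O(\ell L)$, so the pose enters the slab after $O(L)$ iterations and stays there. In the slab, Lemma 4(c) improves this to

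$$t_{k+1}=t_k+\bar r+(R_k-R_{k+1})\bar x=\tfrac23t_k+\tilde O(\ell^2).$$

After $k_0=O(L)$ iterations the rotation has moved by $\tilde O(1)$ units, and $t_k=\tilde O(\ell^2)$ from then on. The skew part of $H$ corresponds to the vector $g-\bar u\times\bar r$. Hence $\phi_k=\tilde O(\ell^2)$ for $k\ge k_0$.

*Descent.* The function $T\mapsto(2n)^{-1}\sum|y_i-Tx_i|^2$ majorizes $\mathcal E$ and equals it at $T_k$. Its decrease from $T_k$ to $T_{k+1}$ is at least $c\phi_k^2$, because $Q^TH\ge cI$. The decrease is also at least $c|g(T_k)|^2$, by comparison with a gradient step. Therefore

$$\mathcal E(T_k)-\mathcal E(T_{k+1})\ge c\,|g(T_k)|\,\phi_k. \tag{14}$$

From now on distances are measured in units, so that $\nabla F=-G$ almost everywhere. On $\mathcal U$, Lemma 4 gives

$$F=\tilde O(1),\qquad|G(R)-G(R')|\le\tilde O\big(\operatorname{dist}(R,R')^{1/2}+n^{-1/10}\big). \tag{15}$$

It also gives $\nabla_t\mathcal E=\tilde O(\ell^2)$ when $t=\tilde O(\ell^2)$. So for $k\ge k_0$,

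$$\frac{\mathcal E(T_k)-e(0)}{\ell^3}=F(R_k)+\tilde O(\ell),\qquad\frac{g(T_k)}{\ell^2}=G(R_k)+\tilde O(n^{-1/10}). \tag{16}$$

*A long path contains a flat stretch.* Let $\varepsilon=n^{-\beta/2}$ and fix a large integer $N$. Suppose that the rotation gets more than $n^\beta$ units from $R_0$. Cut the trajectory after $k_0$ into stretches, each ending when it first gets $4NL$ units from its own beginning. There are at least $cn^\beta/L$ stretches, and the total decrease of $\mathcal E/\ell^3$ is $\tilde O(1)$. On one stretch the decrease is therefore at most $\varepsilon^{3/2}$.

Fix a net of the rotation group with mesh one unit, and take a net point near the beginning of this stretch. For $j=1,\dots,N$, consider the sphere of radius $2jL$ around that point. The stretch crosses the shell of thickness $\varepsilon$ around this sphere, in steps much shorter than $\varepsilon$. By (14), some iterate in the shell has $|g|/\ell^2\le C\varepsilon^{1/2}$.

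Let $P_j$ be the nearest point to that iterate in a fixed $\varepsilon$-net of the sphere. By (15) and (16),

$$|G(P_j)|=\tilde O(\varepsilon^{1/2}),\qquad|F(P_j)-F(P_1)|=\tilde O(\varepsilon^{3/2}),\qquad|F(P_1)|=\tilde O(1). \tag{17}$$

For the second bound, note that $F$ varies by $\tilde O(\varepsilon^{3/2})$ along the stretch, and that $G=\tilde O(\varepsilon^{1/2})$ within distance $C\varepsilon$ of each selected iterate.

*There is no flat stretch.* Conditions (17) describe a region of $\mathbb R^{4N}$ that can be covered by cubes of side $\ell$ with total volume $\tilde O(\varepsilon^{3N-3/2})$. By Lemma 7, a given tuple $(P_j)$ in $\mathcal U$ satisfies them with probability $\tilde O(\varepsilon^{3N-3/2})$ in the Poisson model.

There are $O(n^{3/2})$ centres and $\tilde O(\varepsilon^{-2N})$ tuples for each. The probability that any tuple satisfies (17) is thus

$$\tilde O\big(n^{3/2}\varepsilon^{N-3/2}\big),$$

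which is at most $1/n$ when $N=N(\beta)$ is large. In the original model it is $O(n^{-1/2})$. The nets do not depend on the initial estimate, so the conclusion holds for all the initial estimates at once. □
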